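# Cube Rounding at the Sketching Limit: Sharp Row Counts for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Row sampling replaces a Gram matrix by a short weighted sum of its rank-one terms. Standard guarantees for its length depend on the dimension or the stable rank. We determine the worst-case length for every spectrum, up to universal constants. If the eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, then operator-norm error $\varepsilon\le\lambda_1/12$ takes

$$\Theta\Big(\sum_j\max_i\min\{i,\ \lambda_i\lambda_j/\varepsilon^2\}\Big)$$

rows. A second formula gives the count for Frobenius error. Both counts are attained by Cube rounding with nonnegative unbiased weights, and the error bound holds on every path. The lower bounds allow arbitrary real weights. For $\lambda_i=i^{-a}$ with $a>1$, the operator-norm count is $\Theta(\varepsilon^{-2/a})$, whereas the stable-rank guarantee is $O(\varepsilon^{-2})$. Conversely, a rounding policy whose moves involve boundedly many units cannot improve on the exponent two, however far it looks ahead. The results extend to ridge-relative approximation and yield new bounds for PCA and matrix products.

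## 1 Introduction

A row sketch of $S=\sum_l z_lz_l^\top$ keeps a few of the vectors $z_l$ and reweights them. Independent sampling has error of order $k^{-1/2}$ with $k$ rows. The Cube method (Deville & Tillé, 2004) correlates the sampling decisions so that some errors cancel while the estimator stays unbiased. Anonymous (2026) studied Gram-aware Cube policies that move three or four units at a time. That work shows that minimizing immediate variance can be suboptimal, and measures risk reductions of a few percent from lookahead on real data.

We ask how much any row sketch can gain, and which Cube policies realize that gain. The answer depends on the decay of the whole spectrum, and the gain can be polynomial.

Our first contribution is the exact order of the number of rows needed for a given spectrum and accuracy. For operator-norm error it is

$$N_{\rm op}(\lambda,\varepsilon)=\sum_{j=1}^d h_j,\qquad h_j=\max_{1\le i\le d}\min\Big\{i,\frac{\lambda_i\lambda_j}{\varepsilon^2}\Big\}.\tag{1}$$

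In an eigenbasis of $S$, the sketch reproduces about $h_j$ leading entries of column $j$ exactly. Controlling the rest of that column costs another $h_j$ rows. A factorization of the remaining entries lets one barrier function control all columns together, with no logarithmic loss.

The second contribution identifies what a Cube policy needs in order to reach this limit. In Frobenius norm, the directional-energy rule of Anonymous (2026) is worst-case optimal when it sees all fractional units, balances a suitable scalar, and is run in halving rounds. No lookahead is needed. With bounded moves, even the exact Bellman policy can be polynomially worse.

The third contribution transfers the bounds to PCA, ridge-relative approximation and matrix products. For power-law spectra, the resulting count for the leading principal component is also sharp.

## 2 Related Work

Write $T=\operatorname{tr}S$. Norm sampling reaches Frobenius error $\varepsilon$ with $O(T^2/\varepsilon^2)$ rows (Drineas et al., 2006). For operator-norm error, three general bounds are available.

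- The stable-rank bound is $O(\lambda_1T/\varepsilon^2)$. It was proved with an extra logarithm by Rudelson & Vershynin (2007) and without it by Cohen et al. (2016), extending Batson et al. (2012). See also Friedland & Youssef (2019).
- Carathéodory's theorem gives an exact sketch with $O(d^2)$ rows (Maalouf et al., 2019).
- Discrepancy gives $O(\sqrt d\,T/\varepsilon)$ for unit rows (Karnin & Liberty, 2019).

Formula (1) implies all three, since $h_j\le\min\{\lambda_1\lambda_j/\varepsilon^2,\ d,\ \sqrt{T\lambda_j}/\varepsilon\}$. Lower bounds for graph sparsifiers concern the flat spectrum (Srivastava & Trevisan, 2018). Recent work accelerates linear-size graph sparsification (Vaughn, 2026). We know of no earlier characterization for general spectra.

Positive quadrature (Hayakawa et al., 2022; Neumayer et al., 2026) and low-rank thinning (Carrell et al., 2025) exploit the eigenvalue decay of a kernel. Frobenius error corresponds to the kernel $(z^\top z')^2$, whose spectrum depends on fourth moments of the data. Our Frobenius upper bound shares their principle of integrating a subspace accurately and sampling the remainder. The new parts are the formula in terms of $S$ alone and its matching lower bound.

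**Borrowed tools.** Sparsification by repeated partial coloring is due to Reis & Rothvoss (2020). Our barrier walk adapts that of Lau et al. (2025), which builds on Allen-Zhu et al. (2015) and Pesenti & Vladu (2023). Larsen (2019) analyzes walks along low-energy directions. The exactly matched entries generalize a hyperbolic cross (Dũng et al., 2018), and the factorization of the kernel $\min\{s,t\}$ is classical. The new step is to use that factorization to pass exact balance through the barrier argument.

## 3 Row Counts and Cube Control

Let $z_1,\dots,z_n\in\mathbb R^d$, and let $S=\sum_lz_lz_l^\top$ have spectrum $\lambda=(\lambda_1\ge\dots\ge\lambda_d>0)$. Singular matrices are handled by restricting to their range. A *sketch* is $S_w=\sum_lw_lz_lz_l^\top$ with $w\in\mathbb R^n$. Its *size* is the number of nonzero weights.

For $*\in\{{\rm op},F\}$, let $K_*(\lambda,\varepsilon)$ be the least $k$ such that every finite family with spectrum $\lambda$ has a sketch of size at most $k$ with $\|S_w-S\|_*\le\varepsilon$. The Frobenius counterpart of (1) is

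$$N_F(\lambda,\varepsilon)=\min_{\alpha\in[0,\infty)^d}\Big\{q(\alpha)+\frac1{\varepsilon^2}\Big(\sum_i\alpha_i\lambda_i\Big)^2\Big\},\qquad q(\alpha)=\#\{(i,j):\alpha_i\alpha_j<1\}.\tag{2}$$

The minimum exists because the objective is lower semicontinuous and coercive. Both $N_{\rm op}$ and $N_F$ are at least one when $\varepsilon\le\lambda_1$.

**Theorem 1 (Sharp row counts).** There are universal constants $c,C>0$ such that, for every spectrum $\lambda$, every $0<\varepsilon\le\lambda_1/12$, and both norms,

$$c\,N_*(\lambda,\varepsilon)\le K_*(\lambda,\varepsilon)\le C\,N_*(\lambda,\varepsilon).$$

The upper bound is attained by random weights with $w\ge0$ and $\mathbb Ew_l=1$ for all $l$. The size and error bounds hold for every outcome.

Theorem 1 combines Theorems 6–8 below. The upper bounds use the following procedure.

**Halving rounds.** Fix a target $k$ and a step cap $s_0\in(0,\infty]$, and start from $w=\mathbf 1$. While the support of $w$ has size $m>k$, run a round on that support.

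1. Set $x=0\in[-1,1]^m$. Call coordinate $l$ *fractional* if $|x_l|<1$.
2. Choose a unit vector $u$, supported on fractional coordinates, with $\sum_lu_l=0$. If $s_0<\infty$, also require $u\perp x$.
3. Let $s^\pm$ be the largest numbers at most $s_0$ with $x\pm s^\pm u\in[-1,1]^m$. Move to $x+su$, where $s=s^+$ with probability $s^-/(s^++s^-)$ and $s=-s^-$ otherwise.
4. Repeat steps 2 and 3 until at most $m/4$ coordinates are fractional. Then replace $w_l$ by $w_l(1+x_l)$.

With $p=(\mathbf 1+x)/2$, a round is a Cube flight started from inclusion probabilities $1/2$. Fractional units carry their weights forward, so there is no landing.

**Proposition 2 (Round invariants).** The output satisfies $w\ge0$ and $\mathbb Ew=\mathbf 1$. A round takes at most $m(1+s_0^{-2})$ steps and leaves at most $3m/4$ nonzero weights. Its steps satisfy $\mathbb E\sum s^2\le m$, conditionally on earlier rounds. If $u\perp x$ at every step, then $\sum s^2=\|x\|^2\le m$ on every path.

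**Lemma 3 (A cheap legal direction).** Suppose more than $m/4$ coordinates are fractional. Let $T_l$ be matrices with $\sum_l\|T_l\|_F\le\rho$. Given at most $m/16$ homogeneous linear constraints, some unit vector $u$ on the fractional coordinates satisfies them and has

$$\Big\|\sum_lu_lT_l\Big\|_F^2\le\frac{128\rho^2}{m^2}.$$

All proofs are in Appendices A–D.

## 4 The Success Side

Once a flight balances an entry exactly, that entry of each contribution can be modified in the analysis. The next lemma modifies the balanced entries so that the contributions have small factors.

**Lemma 4 (Threshold factorization).** Suppose $\sum_lz_lz_l^\top=\operatorname{diag}(\lambda_i)$ and $\sum_lz'_lz_l'^\top=\operatorname{diag}(\mu_j)$. For any positive numbers $\alpha_i,\beta_j$, there are matrices $X_l,Y_l$ with

$$\sum_lX_lX_l^\top=\operatorname{diag}(\alpha_i\lambda_i),\qquad\sum_lY_lY_l^\top=\operatorname{diag}(\beta_j\mu_j),$$

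such that $z_lz_l'^\top-X_lY_l^\top$ vanishes at every entry $(i,j)$ with $\alpha_i\beta_j\ge1$.

The products $X_lY_l^\top$ need not be symmetric or have rank one. They nevertheless suffice for sparsification.

**Theorem 5 (Factorized flight).** Let $A_1,\dots,A_n$ be symmetric $D\times D$ matrices and let $B\ge1$. Suppose the differences $A_l-X_lY_l^\top$ span a space of dimension at most $B$, and

$$\sum_lX_lX_l^\top\preceq I,\qquad\sum_l\|X_l\|_F^2\le B,\qquad\sum_l\|Y_l\|_F^2\le B.$$

Then halving rounds with $k=\lceil1600^2B\rceil$ and $s_0=D^{-1/2}$ admit directions for which $\|\sum_l(w_l-1)A_l\|_{\rm op}\le1$ on every path. There are at most $4n(D+1)$ steps.

Each step needs one scalar root and linear algebra in dimensions polynomial in the input dimensions. Choosing the thresholds from (1) gives the main upper bound.

**Theorem 6 (Operator-norm success).** Let $0<\varepsilon\le\lambda_1$. For every family with spectrum $\lambda$, halving rounds produce an unbiased nonnegative sketch of size at most $\lceil1600^2N_{\rm op}(\lambda,\varepsilon)\rceil$ with $\|S_w-S\|_{\rm op}\le\varepsilon$ on every path.

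Frobenius error needs no barrier. Fix $\alpha\in[0,\infty)^d$. In an eigenbasis of $S$, define

$$t_l=\sum_i\alpha_iz_{li}^2,\qquad\rho=\sum_lt_l=\sum_i\alpha_i\lambda_i,\qquad(G_w)_{ll'}=w_lw_{l'}(z_l^\top z_{l'})^2.$$

The *energy rule* takes maximal steps, so $s_0=\infty$. It chooses a unit vector on the fractional coordinates that minimizes $u^\top G_wu$ subject to

$$\sum_lu_l=0,\qquad\sum_lu_lw_lt_l=0.$$

This is the two-constraint direction rule of Anonymous (2026, Eq. 7), applied to all fractional units.

**Theorem 7 (Frobenius success without lookahead).** If $k\ge16(q(\alpha)+4)$, the energy rule satisfies

$$\mathbb E\|S_w-S\|_F^2\le512\rho^2/k.$$

With two further linear constraints at each step, the same bound holds on every path. In particular, $577N_F(\lambda,\varepsilon)$ rows suffice for Frobenius error $\varepsilon\le\lambda_1$.

## 5 The Failure Side

Bias, negative weights and unlimited computation improve these counts by at most a constant factor.

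**Theorem 8 (Lower bounds for all row sketches).** For $0<\varepsilon\le\lambda_1/12$,

$$N_{\rm op}(\lambda,\varepsilon)\le648\,K_{\rm op}(\lambda,\varepsilon),\qquad N_F(\lambda,\varepsilon)\le5\cdot10^5\,K_F(\lambda,\varepsilon).$$

The hard families are built from weighted graphs. Each row owns one off-diagonal entry, so no other row can compensate for dropping it.

A stronger obstruction applies to small moves. Call a policy *$L$-local* if its weights form a square-integrable martingale with a bounded number of steps, start at $\mathbf 1$, and change in at most $L$ coordinates per step. For any inclusion probabilities $\pi$, the weights $p_{t,l}/\pi_l$ place Poisson sampling, pivotal sampling, all-triple policies and four-unit buffers in this class, with $L=1,2,3,4$. Pairwise landing is allowed, and lookahead is unrestricted.

**Theorem 9 (Small moves forfeit the fast rate).** Let $r=\lceil40L\ln(2ek)\rceil$ and suppose $r\le\min\{2k,d-1\}$. There is a family with spectrum $\lambda$ on which every $L$-local policy of expected size at most $k$ satisfies

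$$\mathbb E\|S_w-S\|_F^2\ge\mathbb E\|S_w-S\|_{\rm op}^2\ge\frac{r\lambda_1\lambda_{r+1}}{288k}.$$

For $\lambda_i=i^{-a}$ this lower bound has order $(L\log k)^{1-a}/k$. The next section shows that the optimal squared operator error has order $k^{-a}$. Attaining it therefore requires moves on $\Omega(k/\log k)$ units.

## 6 Consequences for Gram Sketching and PCA

For the flat spectrum $\lambda_i=1$, formula (1) equals $\min\{d^2,d/\varepsilon^2\}$. Eigenvalue decay changes the exponent of $\varepsilon$.

**Corollary 10 (Power-law spectra).** Let $\lambda_i=i^{-a}$ with $a>1$, let $\varepsilon\le1/12$, and let $d$ be sufficiently large in terms of $a$ and $\varepsilon$. With constants depending only on $a$,

$$K_{\rm op}=\Theta(\varepsilon^{-2/a}),\qquad K_F=\Theta\big(\varepsilon^{-2/a}\log^{1+1/a}(1/\varepsilon)\big).$$

**Corollary 11 (PCA).** For the same spectrum, a fixed rank $r<d$ and $0<\theta\le1$, an unbiased sketch with $O_{a,r}(\theta^{-2/a})$ rows recovers the leading $r$-dimensional eigenspace with $\|\sin\Theta\|_F\le\theta$ on every path. For $r=1$ and large $d$, this order is necessary as $\theta\to0$.

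**Corollary 12 (Ridge-relative error and products).**

(i) Let $\tau>0$, $\lambda_i'=\lambda_i/(\lambda_i+\tau)$ and $\varepsilon\le\lambda_1'/12$. The worst-case size needed for $-\varepsilon(S+\tau I)\preceq S_w-S\preceq\varepsilon(S+\tau I)$ is $\Theta(N_{\rm op}(\lambda',\varepsilon))$.

(ii) Let families $(z_l)$ and $(z_l')$ have spectra $\lambda$ and $\mu$, and let $\varepsilon^2\le\lambda_1\mu_1$. There are unbiased nonnegative weights with $\|\sum_l(w_l-1)z_lz_l'^\top\|_{\rm op}\le\varepsilon$ on every path, and with support size

$$O\Big(\sum_j\max_i\min\{i,\lambda_i\mu_j/\varepsilon^2\}+\sum_i\max_j\min\{j,\lambda_i\mu_j/\varepsilon^2\}\Big).$$

## 7 Limitations

The counts are worst-case over families with a given spectrum. A particular dataset may admit a shorter sketch. The lower bounds require $\varepsilon\le\lambda_1/12$.

The weights are unbiased, but they are not Horvitz–Thompson weights for prescribed inclusion probabilities. The procedures use the eigendecomposition of $S$ and are analyzed in exact arithmetic. They compress a dataset and do not accelerate the computation of $S$. The constants are large and unoptimized, and we report no experiments.

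## 8 Conclusion

The spectrum of a Gram matrix determines the worst-case length of its row sketches up to universal constants, in both operator and Frobenius norm. Cube rounding attains this length while remaining unbiased. For power-law spectra, one-step decisions on large supports reach the optimal rate, and no amount of planning with bounded moves does.

## A Proofs for the Rounding Procedure

**Proof of Proposition 2.** Each step has conditional mean zero and stays in the box. If $u\perp x$, it increases $\|x\|^2$ by exactly $s^2$. A step either fixes a new coordinate at $\pm1$ or has $|s|=s_0$. There are at most $m$ steps of the first kind and $m/s_0^2$ of the second.

Thus $x$ is a bounded martingale with a bounded number of steps. This gives $\mathbb Ew=\mathbf 1$ and $\mathbb E\sum s^2=\mathbb E\|x\|^2\le m$.

The numbers $1+x_l$ are nonnegative and sum to $m$, so at most $m/2$ coordinates equal $+1$. When the round ends, at most $m/4$ are fractional. Hence at least $m/4$ equal $-1$ and receive weight zero. □

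Consequently, on every path, the sizes of the rounds listed from last to first exceed

$$k,\quad(4/3)k,\quad(4/3)^2k,\quad\dots\tag{3}$$

**Proof of Lemma 3.** Let $f>m/4$ be the number of fractional coordinates. Let $I$ consist of those with $\|T_l\|_F\le2\rho/f$. Then $|I|\ge f/2>m/8$, so the constraints leave a subspace of $\mathbb R^I$ of dimension at least $|I|/2$.

The positive semidefinite form $u\mapsto\|\sum_{l\in I}u_lT_l\|_F^2$ has trace at most $4|I|\rho^2/f^2$. Its average over an orthonormal basis of the subspace is therefore at most $8\rho^2/f^2\le128\rho^2/m^2$. □

## B Proofs of the Success Theorems

### B.1 Threshold factorization

In $L^2(0,\infty)$, put $f_i=\alpha_i\mathbf 1_{[0,1/\alpha_i]}$ and $g_j=\mathbf 1_{[0,\beta_j]}$. Then

$$\|f_i\|^2=\alpha_i,\qquad\|g_j\|^2=\beta_j,\qquad\langle f_i,g_j\rangle=\min\{1,\alpha_i\beta_j\}.$$

Identify their finite-dimensional span with a Euclidean space. Let $X_l$ have rows $z_{li}f_i$, and let $Y_l$ have rows $z'_{lj}g_j$. The $(i,j)$ entry of $X_lY_l^\top$ is $z_{li}z'_{lj}\min\{1,\alpha_i\beta_j\}$, which gives the required agreement.

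The $(i,i')$ entry of $\sum_lX_lX_l^\top$ is $\langle f_i,f_{i'}\rangle\sum_lz_{li}z_{li'}$. It is zero for $i\ne i'$ and $\alpha_i\lambda_i$ for $i=i'$. The same calculation applies to $Y_l$. This proves Lemma 4. □

### B.2 Factorized flight

**Lifting.** Define block-diagonal matrices

$$\widehat A_l=A_l\oplus(-A_l)\oplus X_lX_l^\top,\qquad\widehat X_l=X_l\oplus X_l\oplus X_l,\qquad\widehat Y_l=Y_l\oplus(-Y_l)\oplus X_l.$$

The differences $\widehat A_l-\widehat X_l\widehat Y_l^\top$ span a space of dimension at most $B$. We show by induction over rounds that

$$\lambda_{\max}\Big(\sum_l(w_l-1)\widehat A_l\Big)\le1,\qquad\sum_lw_l\|\widehat Y_l\|_F^2\le3B.\tag{4}$$

Both hold initially. The first two blocks of (4) give the theorem. The third gives

$$\sum_lw_l\widehat X_l\widehat X_l^\top\preceq2I.\tag{5}$$

**The barrier for one round.** Consider a round of size $m>k$ whose initial weights $w$ satisfy (4). Its error is $E=\sum_lx_lw_l\widehat A_l$. Set

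$$\gamma=\frac{1024}m,\qquad W=\sum_lw_l\widehat Y_l\widehat Y_l^\top+\frac B{3D}I,\qquad\Phi(E)=\min_{b>\lambda_{\max}(E)}\big\{b+\gamma\operatorname{tr}[W(bI-E)^{-1}]\big\}.$$

The minimum is attained because $W\succ0$. Since $\operatorname{tr}W\le4B$,

$$\Phi(0)=2\sqrt{\gamma\operatorname{tr}W}\le128\sqrt{B/m}.$$

We maintain the invariant

$$\Phi(E)\le\Phi(0)\exp\big(\|x\|^2/(2m)\big).\tag{6}$$

As $\|x\|^2\le m$, it implies $\Phi(E)\le212\sqrt{B/m}<1$.

Let $b$ be the minimizer at the current state. Put $R=(bI-E)^{-1}$ and $P=\gamma RWR$. Stationarity in $b$ gives $\operatorname{tr}P=1$. The two opposite blocks give $b>\lambda_{\max}(E)\ge0$, so

$$\gamma\operatorname{tr}(WR)\le\Phi(E).\tag{7}$$

**Choice of direction.** Let $T_l=w_lP^{1/2}\widehat X_l\widehat Y_l^\top R^{1/2}$. Submultiplicativity, Cauchy–Schwarz, (5) and (7) give

$$\Big(\sum_l\|T_l\|_F\Big)^2\le\Big(\sum_lw_l\|P^{1/2}\widehat X_l\|_F^2\Big)\Big(\sum_lw_l\|R^{1/2}\widehat Y_l\|_F^2\Big)\le\frac{2\Phi(E)}\gamma=\frac{m\Phi(E)}{512}.$$

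Write $H=\sum_lu_lw_l\widehat A_l$, and impose

$$H=\sum_lu_lw_l\widehat X_l\widehat Y_l^\top,\quad\sum_lu_l=0,\quad u\perp x,\quad\operatorname{tr}(PH)=0,\quad\sum_lu_lw_l\|\widehat Y_l\|_F^2=0.$$

These amount to at most $B+4\le m/16$ linear constraints. By the first one, $P^{1/2}HR^{1/2}=\sum_lu_lT_l$. Lemma 3 therefore supplies a legal unit direction with

$$\operatorname{tr}(PHRH)=\|P^{1/2}HR^{1/2}\|_F^2\le\frac{\Phi(E)}{4m}.\tag{8}$$

**The step stays inside the barrier.** We have $\lambda_{\max}(E)<b\le1$, so the first two blocks of $E$ are at least $-I$. The third is at least $-2I$, by (5) and $|x_l|\le1$. Hence $R\succeq I/3$ and

$$P\succeq\frac{\gamma B}{3D}R^2\succeq\frac{\gamma B}{9D}R.$$

For $|s|\le D^{-1/2}$, put $M=sR^{1/2}HR^{1/2}$. Since $HRH\succeq0$, inequality (8) gives

$$\|M\|_F^2=s^2\operatorname{tr}(RHRH)\le s^2\,\frac{9D}{\gamma B}\cdot\frac{\Phi(E)}{4m}\le\frac9{4096}.$$

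In particular $\|M\|_{\rm op}\le1/2$. Thus $bI-E-sH\succ0$ and $(I-M)^{-1}\preceq I+M+2M^2$. Evaluating the barrier at the same $b$ yields

$$\Phi(E+sH)\le\Phi(E)+s\operatorname{tr}(PH)+2s^2\operatorname{tr}(PHRH)\le\Phi(E)\Big(1+\frac{s^2}{2m}\Big).$$

This holds for both signs of $s$. Since $\|x\|^2$ increases by $s^2$, it preserves (6).

**Summing the rounds.** At the end of the round, $\lambda_{\max}(E)\le212\sqrt{B/m}$. The total error is the sum of the round errors. By (3), applied to the rounds completed so far, its largest eigenvalue is at most

$$\frac{212\sqrt{B/k}}{1-\sqrt{3/4}}\le\frac{212}{1600\,(1-\sqrt{3/4})}<1.$$

The last direction constraint preserves $\sum_lw_l\|\widehat Y_l\|_F^2$. This proves (4). The round sizes sum to at most $4n$, so Proposition 2 bounds the number of steps by $4n(D+1)$. This proves Theorem 5. □

### B.3 Choice of thresholds

We treat two spectra at once, for later use. Assume $\varepsilon^2\le\lambda_1\mu_1$, use eigenbases on both sides, and define

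$$h_j=\max_i\min\{i,\lambda_i\mu_j/\varepsilon^2\},\qquad h_i'=\max_j\min\{j,\lambda_i\mu_j/\varepsilon^2\}.$$

Apply Lemma 4 with

$$\alpha_i=\frac1{\max\{\lambda_i,\varepsilon^2/\mu_1\}},\qquad\beta_j=\frac{\varepsilon^2h_j}{\mu_j}.$$

Then $\alpha_i\lambda_i=\min\{1,\lambda_i\mu_1/\varepsilon^2\}\le\min\{1,h_i'\}$ and $\beta_j\mu_j=\varepsilon^2h_j$. Hence

$$\sum_lX_lX_l^\top\preceq I,\qquad\sum_l\|X_l\|_F^2\le\sum_ih_i',\qquad\sum_l\|Y_l/\varepsilon\|_F^2=\sum_jh_j.\tag{9}$$

Next, $h_j\ge\min\{1,\lambda_1\mu_j/\varepsilon^2\}\ge\mu_j/\mu_1$, so $\beta_j\ge\varepsilon^2/\mu_1$. Therefore $\alpha_i\beta_j<1$ forces $\beta_j<\lambda_i$, that is, $h_j<\lambda_i\mu_j/\varepsilon^2$. By the definition of $h_j$, this implies $i\le h_j$. The differences $z_lz_l'^\top-X_lY_l^\top$ are thus supported on a common set of at most $\sum_jh_j$ entries.

For Theorem 6, take $z_l'=z_l$, so that $\mu=\lambda$ and $h'=h$. Apply Theorem 5 to $A_l=z_lz_l^\top/\varepsilon$, with factors $X_l$ and $Y_l/\varepsilon$ and with $B=N_{\rm op}(\lambda,\varepsilon)$. □

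### B.4 The energy rule

Let $C_l$ be $z_lz_l^\top$ with the $q(\alpha)$ entries satisfying $\alpha_i\alpha_j<1$ set to zero. Then

$$\|C_l\|_F^2\le\sum_{i,j}\alpha_i\alpha_jz_{li}^2z_{lj}^2=t_l^2.$$

The auxiliary constraint keeps $\sum_lw_lt_l=\rho$ in every round. Apply Lemma 3 to $T_l=w_lC_l$. Impose the rule's constraints, and also require the $q(\alpha)$ omitted entries of $H=\sum_lu_lw_lz_lz_l^\top$ to vanish. The resulting direction has $\|H\|_F^2\le128\rho^2/m^2$. Since $\|H\|_F^2=u^\top G_wu$, the direction chosen by the rule satisfies the same bound.

The error increments $sH$ are orthogonal martingale differences. By Proposition 2, a round contributes at most $128\rho^2/m$ in conditional expectation. By (3), the sum of $1/m$ over rounds is at most $4/k$. This gives $512\rho^2/k$.

For the pathwise statement, also require $u\perp x$ and that $H$ be orthogonal to the current total error. Each step then adds exactly $s^2\|H\|_F^2$ to the squared error, and $\sum s^2\le m$ in each round. The comparison direction is subject to at most $q(\alpha)+4$ constraints, so Lemma 3 still applies.

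Finally, take a minimizer in (2) and set $k=\lceil512\rho^2/\varepsilon^2\rceil+16(q(\alpha)+4)$. Then $k\le512N_F+65\le577N_F$. This proves Theorem 7. □

## C Proofs of the Failure Theorems

### C.1 Three preliminary facts

**Dominated spectra suffice.** Suppose a family has Gram matrix $S_0\preceq\operatorname{diag}(\lambda)$. Let its eigenpairs be $(\sigma_i,v_i)$ in decreasing order, so that $\sigma_i\le\lambda_i$. Put

$$U=\sum_{\sigma_i>0}\sqrt{\lambda_i/\sigma_i}\,v_iv_i^\top.$$

The rows $Uz_l$, together with $\sqrt{\lambda_i}v_i$ for each $\sigma_i=0$, have spectrum exactly $\lambda$. Call this the *completed family*.

The pseudoinverse $U^+$ is a contraction. It maps $Uz_l$ to $z_l$ and annihilates the added rows. If a sketch of the completed family has error $E'$, the same weights on the original rows have error $U^+E'U^+$, which is no larger in either norm. Lower bounds for the original family therefore pass to the completed one.

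**Sparse rows.** If every row has at most $t$ nonzero coordinates, Cauchy–Schwarz gives $S_0\preceq t\operatorname{diag}(S_0)$.

**Anchoring.** Let $\pi$ be a probability vector with all entries at most $1/(4k)$. If $w$ has at most $k$ nonzero entries, then

$$\Big|\sum_e(w_e-1)\pi_e\Big|\le\frac14\quad\Longrightarrow\quad\sum_e(w_e-1)^2\pi_e^2\ge\frac1{4k}.\tag{10}$$

Indeed, the indices outside the support contribute at most $-3/4$ to the first sum. The support must contribute at least $1/2$, and Cauchy–Schwarz gives (10).

### C.2 Operator norm

Let $k=K_{\rm op}(\lambda,\varepsilon)$. The empty sketch has error $\lambda_1>\varepsilon$, so $k\ge1$. Put $\eta=6\varepsilon$ and define

$$n_j=\#\{i:\lambda_i\lambda_j\ge i\eta^2\},\qquad\mathcal T=\{j:\lambda_1\lambda_j<\eta^2\},\qquad\nu=\sum_{j\in\mathcal T}\frac{\lambda_1\lambda_j}{\eta^2}.$$

The set counted by $n_j$ is $\{1,\dots,n_j\}$, and $n_j=0$ exactly when $j\in\mathcal T$. At accuracy $\eta$, the summand $h_j$ in (1) is at most $n_j+1\le2n_j$ for $j\notin\mathcal T$. It equals $\lambda_1\lambda_j/\eta^2$ for $j\in\mathcal T$. Hence

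$$N_{\rm op}(\lambda,\varepsilon)\le36N_{\rm op}(\lambda,\eta)\le36\Big(2\sum_jn_j+\nu\Big).\tag{11}$$

**A graph bounds $\sum_jn_j$.** Let $Q=\{(i,j):i<j,\ i\le n_j\}$ and $D_i=\#\{j:(i,j)\in Q\}$. For each $(i,j)\in Q$, take the row

$$z_{ij}=\sqrt{\frac{\lambda_i}{4D_i}}\,e_i+\sqrt{\frac{\lambda_j}{4n_j}}\,e_j.$$

The $i$th diagonal entry of their Gram matrix is at most $\lambda_i/2$, so the matrix is dominated by $\operatorname{diag}(\lambda)$. Only $z_{ij}$ contributes to entry $(i,j)$. The square of that entry is

$$\frac{\lambda_i\lambda_j}{16D_in_j}\ge\frac{\lambda_{n_j}\lambda_j}{16D_in_j}\ge\frac{\eta^2}{16D_i}.$$

If $Q$ is nonempty and at least half of the rows are dropped, then for some $i$ with $D_i>0$ at least $D_i/2$ of the rows $z_{ij}$ are dropped. Row $i$ of the error matrix then has squared norm at least $\eta^2/32>\varepsilon^2$. Therefore $|Q|\le2k$.

The sum $\sum_jn_j$ counts all pairs with $i\le n_j$. Those with $i<j$ form $Q$. If $i>j$ and $i\le n_j$, then $\lambda_i\lambda_j\ge j\eta^2$, so $(j,i)\in Q$. If $1<j\le n_j$, then $(1,j)\in Q$. Hence

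$$\sum_jn_j\le3|Q|+1\le7k.$$

**A star bounds $\nu$.** Suppose $\nu\ge4k$. Note that $1\notin\mathcal T$. Put $\Lambda=\sum_{j\in\mathcal T}\lambda_j$ and $\pi_j=\lambda_j/\Lambda$, so that $\pi_j<1/\nu\le1/(4k)$. For $j\in\mathcal T$, take

$$z_j=\sqrt{\lambda_1\pi_j/2}\,e_1+\sqrt{\lambda_j/2}\,e_j.$$

Their Gram matrix is dominated by $\operatorname{diag}(\lambda)$, so some sketch of size at most $k$ has error $\|E\|_{\rm op}\le\varepsilon$. Its first row is given by

$$E_{11}=\frac{\lambda_1}2\sum_j(w_j-1)\pi_j,\qquad E_{1j}=\frac{\sqrt{\lambda_1\Lambda}}2(w_j-1)\pi_j.$$

Since $|E_{11}|\le\lambda_1/12$, implication (10) applies. It gives

$$\sum_{j\in\mathcal T}E_{1j}^2\ge\frac{\lambda_1\Lambda}{16k}=\frac{\nu\eta^2}{16k}\ge\frac{\eta^2}4>\varepsilon^2,$$

a contradiction. Thus $\nu<4k$, and (11) gives $N_{\rm op}\le36(14k+4k)=648k$. □

### C.3 Frobenius norm

Let $k=K_F(\lambda,\varepsilon)\ge1$ and $\theta=\varepsilon/\sqrt k$. With indices ranging over $\{2,\dots,d\}$, consider the concave program

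$$V=\max\Big\{\sum_{i<j}\min\{1,\sqrt{y_{ij}y_{ji}}/\theta\}\ :\ y\ge0,\ \sum_{j\ne i}y_{ij}\le\lambda_i/3\ \text{ for all }i\Big\}.$$

**The value is below $4k$.** Suppose $V\ge4k$. Decrease the entries of a maximizer so that $M_{ij}=\sqrt{y_{ij}y_{ji}}\le\theta$ and $\sum_{i<j}M_{ij}=V\theta$. Then $\pi_{ij}=M_{ij}/(V\theta)$ is a probability vector with entries at most $1/(4k)$. For each pair with $M_{ij}>0$, take

$$z_{ij}=\sqrt{\lambda_1\pi_{ij}/3}\,e_1+\sqrt{y_{ij}}\,e_i+\sqrt{y_{ji}}\,e_j.$$

Their Gram matrix is dominated by $\operatorname{diag}(\lambda)$. Take a sketch of size at most $k$ with $\|E\|_F\le\varepsilon$. We have $E_{11}=(\lambda_1/3)\sum(w_{ij}-1)\pi_{ij}$ and $E_{ij}=(w_{ij}-1)M_{ij}$. Since $\varepsilon\le\lambda_1/12$, implication (10) gives

$$\|E\|_F^2\ge\frac{(V\theta)^2}{4k}\ge4k\theta^2=4\varepsilon^2,$$

a contradiction.

**Duality.** For $\beta_i,\beta_j\ge0$, the arithmetic–geometric mean inequality gives

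$$\sup_{y,y'\ge0}\Big[\min\Big\{1,\frac{\sqrt{yy'}}\theta\Big\}-\frac{\beta_iy+\beta_jy'}\theta\Big]=\big(1-2\sqrt{\beta_i\beta_j}\big)_+.$$

The budget constraints are strictly feasible. Lagrange duality therefore provides $\beta_2,\dots,\beta_d\ge0$ with

$$\frac1{3\theta}\sum_i\beta_i\lambda_i+\sum_{i<j}\big(1-2\sqrt{\beta_i\beta_j}\big)_+=V<4k.$$

Set $\alpha_i=4\beta_i$. Then $\sum_{i\ge2}\alpha_i\lambda_i<48\varepsilon\sqrt k$.

Call a pair *bad* if $\alpha_i\alpha_j<1$. Each bad pair with $i<j$ contributes more than $1/2$ to the last sum, so their number $b$ is below $8k$. The indices with $\alpha_i<1$ are pairwise bad, so there are at most $b+1$ of them. Thus $\{2,\dots,d\}^2$ contains at most $3b+1\le24k$ bad ordered pairs.

**The first coordinate.** Section C.2 and $K_{\rm op}\le K_F$ give

$$\sum_j\min\{1,\lambda_1\lambda_j/\varepsilon^2\}\le N_{\rm op}(\lambda,\varepsilon)\le648k.\tag{12}$$

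Put $\alpha_1=\varepsilon\sqrt k/\lambda_1$. For each $j$ with $\lambda_1\lambda_j<\varepsilon^2$, replace $\alpha_j$ by $\max\{\alpha_j,1/\alpha_1\}$. This creates no bad pair. By (12), it adds at most $648\varepsilon\sqrt k$ to $\sum_i\alpha_i\lambda_i$, so the full sum is at most $697\varepsilon\sqrt k$.

A pair $(1,j)$ or $(j,1)$ can now be bad only if $\lambda_1\lambda_j\ge\varepsilon^2$. By (12), there are at most $1296k$ such pairs. Therefore

$$N_F\le(24+1296+697^2)k<5\cdot10^5k.$$

This completes the proof of Theorem 8. □

### C.4 Local policies

We use the Gaussian singular-value bounds of Davidson & Szarek (2001, Theorem II.13). For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the events

$$\sigma_{\min}<\sqrt a-\sqrt b-t,\qquad\sigma_{\max}>\sqrt a+\sqrt b+t$$

has probability at most $e^{-t^2/2}$.

Let $\Gamma$ be standard Gaussian of size $r\times2k$. Take $t^2=2L\ln(2k)+4$, so that $(\sqrt L+t)^2\le10L\ln(2ek)\le r/4$. By a union bound, every set of $L$ columns has least singular value at least $\sqrt r/2$, except with probability $e^{-2}$. Also $\|\Gamma\|_{\rm op}\le3\sqrt{2k}$, except with probability $e^{-k}$. Hence some realization $Y=\Gamma/\sqrt r$ satisfies

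$$\|Y\|_{\rm op}^2\le18k/r,\qquad\|Yu\|\ge\|u\|/2\quad\text{for all $L$-sparse }u.$$

Place its columns $y_l$ in coordinates $2,\dots,r+1$, and set

$$z_l=\sqrt{\frac{\lambda_1}{4k}}\,e_1+\sqrt{\frac{r\lambda_{r+1}}{36k}}\,y_l,\qquad l=1,\dots,2k.$$

Their Gram matrix is at most twice its block-diagonal part, and hence at most $\operatorname{diag}(\lambda)$. A policy on the completed family remains $L$-local when restricted to these $2k$ weights. Orthogonality of martingale increments gives

$$\mathbb E\|Y(w-\mathbf 1)\|^2\ge\tfrac14\mathbb E\|w-\mathbf 1\|^2.$$

Since $\mathbb Ew_l=1$, Cauchy–Schwarz gives $\mathbb Ew_l^2\ge1/\Pr(w_l\ne0)$. These probabilities sum to at most $k$, so $\mathbb E\|w-\mathbf 1\|^2\ge(2k)^2/k-2k=2k$. The off-diagonal part of the first column of the error now yields

$$\mathbb E\|E\|_{\rm op}^2\ge\frac{r\lambda_1\lambda_{r+1}}{144k^2}\cdot\frac k2.$$

This proves Theorem 9. □

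## D Proofs of the Consequences

### D.1 Power-law spectra

**Operator norm.** Put $J=\varepsilon^{-2/a}$, so that $\lambda_i\lambda_j/\varepsilon^2=(J/(ij))^a$. The inequality $\min\{i,y\}\le i^{a/(a+1)}y^{1/(a+1)}$ gives

$$1\le h_j\le(J/j)^{a/(a+1)}\quad(j\le J),\qquad h_j\le(J/j)^a\quad(j>J).$$

Summation gives $N_{\rm op}=O_a(J)$ for all $d$ and all $\varepsilon\le1$. It also gives $N_{\rm op}\ge\lfloor J\rfloor$ when $d\ge J$.

**Frobenius norm.** Choose a power of two $M=2^s\ge2$ with $M^a=\Theta_a(\varepsilon^{-2}\log(1/\varepsilon))$. Then $M\log M$ and $\varepsilon^{-2}M^{1-a}\log^2M$ both have the order claimed for $K_F$.

For the upper bound, take $\alpha_i=(\min\{i,M\}/\sqrt M)^{a-1}$. A pair is bad exactly when $ij<M$, so $q(\alpha)=O(M\log M)$. Also $\sum_i\alpha_i\lambda_i=O_a(M^{(1-a)/2}\log M)$.

For the lower bound, assume $d\ge2M$ and fix any $\alpha$. For $0\le t\le s$, let $I_t$ be the integers in $[2^t,2^{t+1})$. Let $\bar\alpha_t$ be a median of $\alpha$ on $I_t$, and let $m_t=\sum_{i\in I_t}\alpha_i\lambda_i$. There are two cases.

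- If $\bar\alpha_t\bar\alpha_{s-t}<1$, then $I_t\times I_{s-t}$ contains at least $M/4$ bad pairs.
- Otherwise $m_tm_{s-t}\ge(M/4)(4M)^{-a}$, so $m_t+m_{s-t}\ge2^{-a}M^{(1-a)/2}$.

One case occurs for at least half of the values of $t$. Hence either $q(\alpha)=\Omega(M\log M)$ or $\sum_i\alpha_i\lambda_i=\Omega_a(M^{(1-a)/2}\log M)$. Theorem 1 now gives Corollary 10. □

### D.2 PCA

Yu et al. (2015, Theorem 2) show that, for symmetric matrices,

$$\|\sin\Theta\|_F\le\frac{2\sqrt r\,\|S_w-S\|_{\rm op}}{\lambda_r-\lambda_{r+1}}.$$

Theorem 6 and Section D.1 give the upper bound.

For the lower bound, let $d\ge2k+1$ and $\mu=(2k+1)^{-a}$. Take the rows

$$z_j=e_1/\sqrt{4k}+\sqrt{\mu/2}\,e_j,\qquad2\le j\le2k+1.$$

Their Gram matrix is dominated by $\operatorname{diag}(\lambda)$. Its top eigenvalue $\sigma_1$ lies in $[1/2,1]$. A unit top eigenvector $v$ satisfies

$$(\sigma_1-\mu/2)\,v(j)=\sqrt{\mu/(8k)}\,v(1),\qquad2\le j\le2k+1.$$

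These $2k$ coordinates are therefore equal. Their total squared mass $\xi$ satisfies $\xi\ge(\mu/4)(1-\xi)$, so $\xi\ge\mu/5$.

Any $k$ of the rows vanish together on $k$ of these coordinates. Thus $v$ has squared distance at least $\mu/10$ from their span. In the completed family, $v$ is still the leading eigenvector and $U^+v=\sqrt{\sigma_1}\,v$. Since $U^+$ is a contraction, $v$ has squared distance at least $\mu/20$ from the span of any $k$ rows.

An eigenvector of a sketch with nonzero eigenvalue lies in that span. Accuracy $\theta$ therefore requires $(2k+1)^{-a}\le20\theta^2$. This proves Corollary 11. □

### D.3 Ridge-relative error and products

For (i), the map $z_l\mapsto(S+\tau I)^{-1/2}z_l$ is a bijection between families with spectrum $\lambda$ and families with spectrum $\lambda'$. Its inverse is multiplication by $\sqrt\tau(I-S')^{-1/2}$, where $S'$ is the new Gram matrix. It converts the stated requirement into operator-norm error $\varepsilon$, so Theorem 1 applies.

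For (ii), apply Section B.3 to $z_lz_l'^\top$ to obtain $X_l,Y_l$. Apply it with the two families exchanged to obtain $X_l',Y_l'$. The symmetric matrices

$$A_l=\frac1\varepsilon\begin{pmatrix}0&z_lz_l'^\top\\z_l'z_l^\top&0\end{pmatrix}\quad\text{agree with}\quad\begin{pmatrix}X_l&0\\0&X_l'\end{pmatrix}\begin{pmatrix}0&Y_l'/\varepsilon\\Y_l/\varepsilon&0\end{pmatrix}^{\!\top}$$

outside a common set of at most $B=\sum_jh_j+\sum_ih_i'$ entries. By (9), these factors satisfy the hypotheses of Theorem 5 with this $B$. This proves Corollary 12. □
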